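# Hybrid Finite Time Parameter Estimation with Several Gradient Flows: An Angle Condition and a Logarithmic Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid estimator of Saoud, Johnson and Sanfelice runs two gradient flows from a common initial value and recovers the $n$ parameters of a linear regression from their end states in one jump. We determine how far this principle extends. We allow $m$ flows with distinct positive rates $\gamma_i$, and any jump map that uses only the regressor and the end states. If the excitation Gramian satisfies $0<W\le bI$, an exact linear jump map exists whenever $\sum_i\operatorname{arccot}(\gamma_ibL_n)>\pi/2$, where $L_n=\frac1\pi\sum_{k\le n}\frac1{2k-1}$. Conversely, suppose that the sum is at most $\pi/2-\varepsilon$ after $L_n$ is lowered by a suitable multiple of $\ln\ln n$, and that $m$, $1/\varepsilon$ and $b\gamma_i$ are at most polylogarithmic in $n$. Then, for large $n$, there is a regressor of constant norm with $W=bI$ for which no jump map is exact. Consequently, for rates in a fixed interval $[\underline\gamma,\overline\gamma]\subset(0,\infty)$, the number of flows required is $\frac14\underline\gamma b\ln n+O(\ln\ln n)$. When the angle condition holds with a margin, we also bound the noise gain of the jump in terms of the margin, the Gramian bounds and the smallest rate only.

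## I. INTRODUCTION

Gradient adaptation is the standard way to identify a linear regression model on line [1]. On its own it converges only asymptotically. Convergence in finite time can be obtained by combining, at a chosen instant, the states of two algorithms with different dynamics, as was done for observers in [2].

Saoud, Johnson and Sanfelice [3] apply this idea to two gradient flows with rates $\gamma_1\ne\gamma_2$, and propose the resulting hybrid estimator for high-dimensional problems. Their sufficient condition for the jump to be well defined forces $\gamma_1\gamma_2\eta^2<2/n^3$, where $\eta$ is the excitation level (Remark 2). This paper asks how much can be gained from a better analysis, a better jump map, or more flows. The answer is governed by the condition

$$\sum_{i=1}^m\operatorname{arccot}(\gamma_ibL_n)>\frac\pi2,\qquad L_n:=\frac1\pi\sum_{k=1}^n\frac1{2k-1}=\frac{\ln n}{2\pi}+O(1),\tag{1}$$

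where $b$ bounds the excitation Gramian. We prove that (1) is sufficient in every dimension (Theorem 1). Our main result is a counterexample with a perfectly conditioned Gramian (Theorem 2). It matches (1) up to $O(\ln\ln n)$ in $L_n$, provided that the number of flows, the scaled rates $b\gamma_i$ and the reciprocal of the angular margin are polylogarithmic in $n$.

For two flows with rates of order $1/\ln n$, the threshold is therefore $\gamma_1\gamma_2b^2\ln^2n=4\pi^2$. For rates in a fixed compact interval of positive numbers, no fixed number of flows works in all dimensions, and we find the required number to first order (Corollary 1).

The closest earlier work is [3]. The variant in [3, Remark 7] and the later estimator [4] store the initial estimate, which amounts to a flow of rate zero, and then need no condition on the other rate. Finite time estimators based on regressor extension and mixing also use stored estimates [5]. Our lower bound concerns estimators in which every component adapts. We know of no earlier necessary condition for this class, and of no earlier analysis with more than two flows. Worst-case regressors for the decay of a single flow were constructed in [6]. Here one regressor has to bring $m$ different flows to exactly the same point.

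Several of our tools are classical. The constant $L_n$ comes from the Gohberg–Krein–Matsaev inequality for Volterra operators [7]. Its matrix counterpart produces the logarithms in convergence bounds for the SOR and Kaczmarz methods [8]–[10]. The quadrature in Lemma 2 is a Clark measure [11], and Lemma 4 uses the principle of adiabatic invariance to all orders [12].

Section II formulates the problem. Section III proves the sufficient condition and the lower bound. Section IV treats measurement noise, and Section V gives numerical illustrations.

## II. PRELIMINARIES

**Notations:** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of complex $L^2$ on the time interval at hand. The induced operator norms use the same symbols. The imaginary unit is $\mathrm i$, and $\mathbf e_j$ is the $j$-th basis vector. The divided difference of a function $F$ is $F[\gamma_1,\dots,\gamma_k]$.

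### A. Linear Regression and the Hybrid Estimator

Consider the model $y(t)=\theta^{*\top}\phi(t)+w(t)$ on $[0,\delta]$. The parameter $\theta^*\in\mathbb R^n$ is unknown, the regressor $\phi$ is known, bounded and piecewise continuous, and $w\in L^2$ is a real measurement noise. Given $m\ge2$ distinct rates $\gamma_i>0$, the estimator flows according to

$$\dot\theta_i=-\gamma_i\phi\,(\phi^\top\theta_i-y),\qquad\theta_i(0)=\theta_0,\qquad i=1,\dots,m.\tag{2}$$

At time $\delta$ it jumps according to $\theta_i^+=\mathcal R(\theta_1,\dots,\theta_m)$. The reset $\mathcal R$ may depend in any way on $\phi$ and on the rates. It has access to $y$ and $\theta_0$ only through its arguments.

Let $\Phi_i$ be the transition matrix of $\dot x=-\gamma_i\phi\phi^\top x$ over $[0,\delta]$. The estimator of [3] has $m=2$ and $\mathcal R=K_1\theta_1+(I-K_1)\theta_2$, with $K_1=-\Phi_2(\Phi_1-\Phi_2)^{-1}$.

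### B. Excitation Conditions

**Definition 1.** The Gramian of $\phi$ is $W:=\int_0^\delta\phi\phi^\top dt$. The regressor is *exciting* if $W>0$.

The hypotheses in [3] are $W\ge\eta I$ and $|\phi|\le\phi_M$. Taking traces gives $\phi_M^2\delta\ge n\eta$. Equality, which is the most favourable case, holds when $W=\eta I$ and $|\phi|\equiv\phi_M$.

### C. Problem Formulation

**Definition 2.** A reset is *exact* if, for $w=0$, it returns $\theta^*$ for all $\theta^*,\theta_0\in\mathbb R^n$.

**Problem 1.** Given $n$ and $0<\eta\le b$, find the rates for which every regressor with $\eta I\le W\le bI$ admits an exact reset.

**Lemma 1.** *If some $x\ne0$ satisfies $\Phi_1x=\dots=\Phi_mx$, then no reset is exact. Otherwise some linear reset is exact.*

*Proof.* With $x=\theta_0-\theta^*$, the end states are $\theta^*+\Phi_ix$. In the first case the common value $x'=\Phi_ix$ is nonzero, since $\Phi_i$ is invertible. The choices $(\theta^*,x)=(-x',x)$ and $(0,0)$ then give the same end states with different parameters. In the second case the linear map $(\theta^*,x)\mapsto(\theta^*+\Phi_ix)_i$ is injective, so it has a linear left inverse. ∎

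### D. Preliminaries on the Error Dynamics

Define $A:\mathbb C^n\to L^2$ and $J=J_\phi:L^2\to L^2$ by

$$(Ax)(t)=\phi(t)^\top x,\qquad(Ju)(t)=\frac12\,\phi(t)^\top\int_0^\delta\operatorname{sgn}(t-t')\,\phi(t')u(t')\,dt'.$$

Then $A^*A=W$. The operator $J$ is real and skew-adjoint, so $H:=-\mathrm iJ$ is self-adjoint. If $\lambda_1\ge\dots\ge\lambda_n$ are the eigenvalues of $W$, Lemma 3 in the Appendix gives

$$\|H\|\le\sigma(W):=\frac1\pi\sum_{k=1}^n\frac{\lambda_k}{2k-1}\le\lambda_1L_n.\tag{3}$$

Let the error $\tilde\theta=\theta-\theta^*$ of a flow of rate $\gamma$ go from $x$ at time $0$ to $x'$ at time $\delta$. Put $\bar x=(x+x')/2$ and $e=\phi^\top\tilde\theta-w$. Integrating $\dot{\tilde\theta}=-\gamma\phi e$ from both ends gives $x-x'=\gamma A^*e$ and $e=A\bar x-\gamma Je-w$. Hence

$$x-x'=\gamma A^*(I+\mathrm i\gamma H)^{-1}(A\bar x-w).\tag{4}$$

Finally, set

$$P(s)=\prod_i(1+\mathrm i\gamma_is),\qquad\Theta(s)=\sum_i\arctan(\gamma_is),\qquad\Xi(s)=\sum_i\operatorname{arccot}(\gamma_is).$$

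Then $\mathrm e^{-2\mathrm i\Theta(s)}=P(-s)/P(s)$ for real $s$, and $\Xi(s)=m\pi/2-\Theta(s)$ for $s>0$.

## III. EXISTENCE OF AN EXACT RESET

### A. A Sufficient Condition

The next estimate yields both finite time convergence and robustness.

**Proposition 1.** *Suppose that $\eta I\le W\le bI$ with $\eta>0$, and that $\Xi(\sigma(W))\ge\pi/2+\varepsilon$ with $0<\varepsilon\le\pi/2$. If, under a noise $w$, the $m$ errors have a common initial value $x$ and a common final value $x'$, then*

$$\max\{|x|,|x'|\}\le\frac8{\varepsilon^{3/2}}\Big(\frac1{\sqrt\eta}+\frac{\sqrt b}2\min_i\gamma_i\Big)\|w\|.\tag{5}$$

*Proof.* Put $g=A\bar x-w$ and $\sigma=\sigma(W)$. A function $\varphi=q/P$ with $\deg q\le m-2$ has a partial fraction expansion $\sum_i\alpha_i\gamma_i/(1+\mathrm i\gamma_is)$ with $\sum_i\alpha_i=0$. The left side of (4) is the same for all flows, so

$$A^*\varphi(H)g=0\quad\text{for every such }\varphi.\tag{6}$$

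Let $\vartheta_\pm=(m-1)\pi/2\pm\varepsilon/2$, and define $s_\pm>0$ by $\Theta(s_\pm)=\vartheta_\pm$. Set

$$\varphi_\pm(s)=\frac{1-\mathrm e^{-2\mathrm i(\Theta(s)-\vartheta_\pm)}}2\,\omega_\pm(s),\qquad\omega_\pm(s)=\frac{\varepsilon/2\pi}{(1-s/s_\pm)(1+s/s_\mp)}.$$

The first factor is a polynomial of degree at most $m$ divided by $P$. It vanishes at $s_\pm$, and also at $-s_\mp$ because $\Theta(-s_\mp)=\vartheta_\pm-(m-1)\pi$. Thus (6) applies to $\varphi_\pm$.

Since $\Xi(s_\pm)=\pi/2\mp\varepsilon/2$, we have $s_\pm>\sigma$. The function $s\,\Xi(s)$ is increasing, so

$$\frac\sigma{s_\pm}\le\frac{\Xi(s_\pm)}{\Xi(\sigma)}\le\frac{\pi+\varepsilon}{\pi+2\varepsilon}\le1-\frac\varepsilon{2\pi}.$$

On $[-\sigma,\sigma]$ this gives $\varepsilon/4\pi\le\omega_\pm\le1$, and therefore

$$|1-\varphi_\pm|^2=1-\omega_\pm(2-\omega_\pm)\sin^2(\Theta-\vartheta_\pm)\le1-\frac\varepsilon{4\pi}\sin^2(\Theta-\vartheta_\pm).$$

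The mean of the two squared sines is at least $\sin^2(\varepsilon/2)\ge2\varepsilon^2/\pi^2$. Hence the mean of $|1-\varphi_+|^2$ and $|1-\varphi_-|^2$ is at most $1-\kappa^{-2}$, where $\kappa=8\varepsilon^{-3/2}$.

Let $\Pi$ be the orthogonal projection onto the range of $A$. By (6), $\Pi g=\Pi(1-\varphi_\pm)(H)g$. The spectral theorem and (3) now give $\|\Pi g\|^2\le(1-\kappa^{-2})\|g\|^2$. As $(I-\Pi)g=-(I-\Pi)w$, it follows that

$$\|g\|\le\kappa\|w\|,\qquad\|\Pi g\|\le\sqrt{\kappa^2-1}\,\|(I-\Pi)w\|.$$

Since $A\bar x=\Pi g+\Pi w$, the Cauchy–Schwarz inequality gives $\sqrt\eta\,|\bar x|\le\kappa\|w\|$. Finally, (4) gives $|x-x'|\le\gamma_i\sqrt b\,\|g\|$ for each $i$. These two bounds imply (5). ∎

**Theorem 1.** *If $\phi$ is exciting and $\Xi(\sigma(W))>\pi/2$, then some linear reset is exact. In particular, under (1) this holds for every regressor with $0<W\le bI$.*

*Proof.* Apply Proposition 1 with $w=0$, and then Lemma 1. The last claim follows from (3), because $\Xi$ is decreasing. ∎

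**Remark 1.** A rate equal to zero would contribute $\operatorname{arccot}0=\pi/2$, and (1) would hold automatically. This agrees with the estimators that store $\theta_0$ [3, Remark 7], [4].

**Remark 2.** For $m=2$, condition (1) reads $\gamma_1\gamma_2b^2L_n^2<1$. To compare it with [3], put $E=\phi_M^2\delta\ge n\eta$ and $\alpha=2\eta\gamma_1/(1+\gamma_1E)^2\le1/2$. Conditions (7)–(8) of [3] imply $(1-\alpha)(1+2\gamma_2E)<1$. Hence $\gamma_2E<\alpha\le2\eta/(\gamma_1E^2)$, and so $\gamma_1\gamma_2\eta^2<2/n^3$.

### B. A Counterexample with a Perfectly Conditioned Gramian

In this subsection we assume that $b,S,\varepsilon>0$ satisfy

$$\sum_{i=1}^m\operatorname{arccot}(\gamma_ibS)\le\frac\pi2-\varepsilon,\tag{7}$$

and we put $\Gamma:=\max\{m,\,S,\,1/\varepsilon,\,b\gamma_1,\dots,b\gamma_m\}\ge2$. The letter $c$ denotes absolute constants, which may change from line to line.

The idea of the construction is as follows. Take $b=1$ and $0<s\le S$. Using about $\mathrm e^{2\pi S}$ auxiliary coordinates, a regressor can make flow $i$ adapt along one fixed axis at the effective rate

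$$\ell_i(s):=\frac{\gamma_i}{1+\gamma_i^2s^2}.$$

Under (7), a mixture of $m$ values of $s$ gives all flows the same effective rate. A fixed point argument then removes all approximation errors. We begin with the mixture.

**Lemma 2.** *Assume (7) with $b=1$. There are points $s_1,\dots,s_m\in(0,S]$, weights $p_k\ge\Gamma^{-c}$ with sum $1$, and even real rational functions $F_k$ with $|F_k|,|F_k'|\le\Gamma^c$ on $\mathbb R$, such that:*

1. *$F_k(s_k)=1$, $F_k(s_l)=0$ for $l\ne k$, and $\ell_i=\sum_k\ell_i(s_k)F_k$ for all $i$;*
2. *$\sum_kp_k\ell_i(s_k)$ does not depend on $i$.*

*Proof.* From (7) we get $\varepsilon<\pi/2$ and $\gamma_iS\ge\tan\varepsilon$, so $\Gamma^{-2}\le\gamma_i\le\Gamma$. Hence $\Theta',|\Theta''|\le\Gamma^c$ on $\mathbb R$, and $\Theta'\ge\Gamma^{-c}$ on $[-S,S]$.

Let $\vartheta=(m-1)\pi/2+\varepsilon/2$. The equation $\Theta(s)\equiv\vartheta\pmod\pi$ has exactly $m$ real solutions $t_k$, given by $\Theta(t_k)=\vartheta-(k-1)\pi$. They lie in $[-S,S]$ by (7). Since $2\vartheta\not\equiv0\pmod\pi$, the $2m$ points $\pm t_k$ are distinct. Put $s_k=|t_k|$ and

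$$D(s)=\cos2\Theta(s)-\cos2\vartheta,\qquad F_k(s)=\frac{D(s)}{D'(s_k)}\Big(\frac1{s-s_k}-\frac1{s+s_k}\Big).$$

The function $D$ is an even polynomial of degree at most $2m$ divided by $\prod_i(1+\gamma_i^2s^2)$. It vanishes at every $\pm s_k$, and $|D'(s_k)|=2\Theta'(s_k)\sin\varepsilon\ge\Gamma^{-c}$. So $F_k$ takes the stated values, and

$$|F_k|\le\frac{2\sup|D'|}{|D'(s_k)|}\le\Gamma^c,\qquad|F_k'|\le\frac{\sup|D''|}{|D'(s_k)|}\le\Gamma^c.$$

The $F_k$ form a basis of the $m$-dimensional space of even polynomials of degree at most $2m-2$ divided by $\prod_i(1+\gamma_i^2s^2)$. This space contains each $\ell_i$, which proves item 1.

The function $\cot(\Theta(s)-\vartheta)$ is rational of degree $m$, and its poles are the $t_k$. Thus, for some real constant $c_0$,

$$\mathrm i\,\frac{P(s)+\mathrm e^{2\mathrm i\vartheta}P(-s)}{P(s)-\mathrm e^{2\mathrm i\vartheta}P(-s)}=c_0+\sum_k\frac1{\Theta'(t_k)(s-t_k)}.$$

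At $s=\mathrm i/\gamma_i$ the left side equals $-\mathrm i$. Taking imaginary parts gives $\sum_k\ell_i(s_k)/\Theta'(s_k)=1$. Item 2 follows with $p_k$ proportional to $1/\Theta'(s_k)$. ∎

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\delta>0$ and assume (7). For every $n\ge\Gamma^C\mathrm e^{2\pi S}$ there is a piecewise smooth regressor $\phi:[0,\delta]\to\mathbb R^n$ with*

$$W=bI,\qquad|\phi(t)|^2\equiv nb/\delta,$$

*for which no reset, linear or not, is exact.*

*Proof.* Replacing $\phi$ by $\phi/\sqrt b$ and $\gamma_i$ by $b\gamma_i$, we may assume $b=1$. We first work on a time interval of convenient length.

Let $R=\lceil\Gamma^{C_0}\rceil$, where $C_0$ is a large absolute constant, and put $Q=R^3$ and $\varrho=2^{-R/2}$. The constants $c$ never depend on $C_0$. We write $\Lambda$ for any bound of the form $R^{\Gamma^c}$. If $C_0$ is large enough, each of the finitely many such bounds below satisfies $\Lambda\varrho^{1/2}\le1$.

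*Step 1: a family of regressors.* Apply Lemma 4 in the Appendix to each point $s_k$ of Lemma 2. It gives signals $\psi_k$, $f_k$, $u_k$, which we place on $[k-1,k]$ and extend by zero. Give each $\psi_k$ its own group of coordinates. The total number $d$ of these coordinates satisfies

$$d\le2mR^3\mathrm e^{2\pi(S+1)}\le\Lambda.$$

Define $\phi=(\Psi,g):[0,m+d]\to\mathbb R^d\times\mathbb R$ in two phases.

- On $[k-1,k]$, for $k\le m$, the signal $\Psi$ equals $\psi_k$ in the $k$-th group and is zero in the others. Also $g=\sqrt{a_k}\,f_k$, where $0\le a_k\le2p_k/Q$.
- On the $j$-th of the remaining $d$ unit intervals, $\Psi=\sqrt{\beta_j}\,\mathbf e_j$ and $g=h_j$. Here $h_j$ has zero mean, and $\beta_j\in[\frac1{S+1},1]$ is chosen so that $\|\Psi_j\|=1$.

Let $h$ be the part of $g$ in the second phase. By Lemma 4(a),

$$W=\operatorname{diag}(I,\|g\|^2),\qquad\|g\|^2=\sum_ka_k+\|h\|^2.\tag{8}$$

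To parametrize $h_j$, use the local time $t\in[0,1]$ and define

$$(T_jh_j)(\gamma)=\gamma\sqrt{\beta_j}\int_0^1\mathrm e^{-\gamma\beta_j(1-t)}h_j(t)\,dt.$$

Let $\zeta(t)=t^m(1-t)^m$ and $\partial=d/dt$. For $k=1,\dots,m$, the polynomial $\partial\prod_{l<k}(\partial+\beta_j\gamma_l)\zeta$ has zero mean. By integration by parts, its image under $T_j$ is

$$\prod_{l<k}(\gamma-\gamma_l)\cdot(-\beta_j)^k\sqrt{\beta_j}\,\gamma^2\int_0^1\mathrm e^{-\gamma\beta_j(1-t)}\zeta(t)\,dt.$$

The divided differences of these $m$ images at $[\gamma_1],[\gamma_1,\gamma_2],\dots,[\gamma_1,\dots,\gamma_m]$ form a triangular matrix. Its entries have modulus at most $\exp(\Gamma^c)$. Its $k$-th diagonal entry is the factor following the product, evaluated at $\gamma_k$, and has modulus at least $\exp(-\Gamma^c)$.

By Cramer's rule, we can therefore choose zero-mean polynomials $h_j$, depending linearly on parameters $v_{jk}\in[-\varrho,\varrho]$, such that

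$$(T_jh_j)[\gamma_1,\dots,\gamma_k]=v_{jk}\quad(1\le k\le m),\qquad\|h\|\le\Lambda\varrho\le1/Q.\tag{9}$$

The parameters $(a,v)$ range over a compact box $\mathcal B$. On this box, $\|g\|^2\le3/Q$.

*Step 2: the first $d$ coordinates.* For $\gamma\in[0,\Gamma]$, consider the solution $x=(\xi,r)$ of $\dot x=-\gamma\phi\phi^\top x$ from $\mathbf e_{d+1}$. Denote its value after the first phase by $(\xi^1(\gamma),r^1(\gamma))$, and its final value by $(\xi^2(\gamma),r^2(\gamma))$.

The energy identity gives $|x(t)|\le1$ and $2\gamma\|\phi^\top x\|^2\le1$. Since $\dot r=-\gamma g\,\phi^\top x$, we obtain $|r^1-1|\le\sqrt{\Gamma/Q}\le1/2$. In the same way, $|r(t)-r^1|\le\sqrt\Gamma\,\|h\|$ throughout the second phase.

During the first phase, each group of coordinates moves, and affects the rest of the state, only on its own interval. Since $a_k\le2/Q\le1/(50\Gamma R)$, Lemma 4(c) and linearity give $|\xi^1_j|\le2^{-R}=\varrho^2$.

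During the second phase, $\xi_j$ moves only on the $j$-th interval. There it obeys $\dot\xi_j=-\gamma\beta_j\xi_j-\gamma\sqrt{\beta_j}\,h_jr$. Variation of constants shows that

$$\Delta_j(\gamma):=\frac{\xi^2_j(\gamma)}{r^1(\gamma)}+(T_jh_j)(\gamma)$$

satisfies $|\Delta_j|\le2\varrho^2+2\Gamma^{3/2}\|h\|^2\le\Lambda\varrho^2$ on $[0,\Gamma]$.

The rates may be arbitrarily close, so we also need bounds on derivatives in $\gamma$. The transition matrices are contractions, and repeated variation of constants gives

$$|\partial_\gamma^kx(t)|\le\Big(\int|\phi|^2\Big)^k\le(d+1)^k.$$

Together with $r^1\ge1/2$, this yields $|\Delta_j^{(4m)}|\le\Lambda$.

Take any point of $[0,\Gamma]$ and a subinterval of length $\varrho^{1/(2m)}$ containing it. On this subinterval, the Taylor polynomial of $\Delta_j$ of degree $4m-1$ at the chosen point is bounded by $\Lambda\varrho^2$. Markov's inequality for derivatives of polynomials then gives $|\Delta_j^{(k)}|\le\Lambda\varrho^{3/2}$ for $k<m$. Therefore

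$$|\Delta_j[\gamma_1,\dots,\gamma_k]|\le\Lambda\varrho^{3/2}\le\varrho,\qquad k=1,\dots,m.\tag{10}$$

*Step 3: the last coordinate.* Let $J=J_\Psi+J_g$ and $H=-\mathrm iJ$ belong to the whole regressor. Because $\int\Psi u_k=0$, the function $J_\Psi u_k$ vanishes outside $[k-1,k]$ and equals $J_{\psi_k}u_k$ on that interval. Also $\|J_g\|\le\|g\|^2/2\le1/R$. Lemma 4(b) and complex conjugation give

$$\|(H+s_k)u_k\|\le6/R,\qquad\|(H-s_k)\bar u_k\|\le6/R.$$

Each $F_l$ is even and $\Gamma^c$-Lipschitz, and $f_k=(u_k+\bar u_k)/\sqrt2$. By the spectral theorem,

$$\|F_l(H)f_k-F_l(s_k)f_k\|\le\Gamma^c/R.$$

Now $g=\sum_k\sqrt{a_k}f_k+h$ and $|F_l|\le\Gamma^c$. Hence $F_l(H)g$ differs from $\sqrt{a_l}f_l$ by at most $\Gamma^c/(R\sqrt Q)$ in norm. Define

$$\mu_k=\langle F_k(H)g,g\rangle,\qquad\nu_k=\mu_k+p_k\Big(\|g\|^2-\sum_l\mu_l\Big).$$

We have shown that $|\mu_k-a_k|\le\Gamma^c/(RQ)$. Using (8), (9) and $p_k\ge\Gamma^{-c}$, we obtain for large $C_0$

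$$|\nu_k-a_k|\le\frac{\Gamma^c}{RQ}\le\frac{p_k}Q.\tag{11}$$

*Step 4: exact coincidence.* By (10) and (11), the continuous map

$$a_k\mapsto\frac{p_k}Q+a_k-\nu_k,\qquad v_{jk}\mapsto\Delta_j[\gamma_1,\dots,\gamma_k]$$

sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, which we now use.

By (9), the divided differences of $\xi_j^2/r^1$ at $[\gamma_1],\dots,[\gamma_1,\dots,\gamma_m]$ all vanish. Thus $\xi^2(\gamma_i)=0$, which means that $\Phi_i\mathbf e_{d+1}=r_i\mathbf e_{d+1}$ for some real numbers $r_i$.

Next, $\nu_k=p_k/Q$ for all $k$. Summing over $k$ gives $\|g\|^2=1/Q$, and then $\mu_k=p_k\sum_l\mu_l$. By Lemma 2, the nonnegative number

$$\bar\mu:=\langle\ell_i(H)g,g\rangle=\sum_k\ell_i(s_k)\mu_k$$

does not depend on $i$.

Apply (4) with $w=0$, $x=\mathbf e_{d+1}$ and $x'=r_i\mathbf e_{d+1}$, and take the real part of its last component. Since $A\mathbf e_{d+1}=g$, we get $1-r_i=\bar\mu(1+r_i)/2$. So all the $r_i$ equal $(2-\bar\mu)/(2+\bar\mu)$.

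*Step 5: normalization.* Run this regressor $Q$ times in succession, each time with the same last coordinate and $d$ new first coordinates. By (8), the resulting Gramian is the identity, in dimension $Qd+1\le\Gamma^C\mathrm e^{2\pi S}$. All the $\Phi_i$ still agree on the last basis vector.

To reach dimension $n$, append one unit interval for each further coordinate, on which $\phi$ is the corresponding basis vector. This does not move the solutions under consideration.

Finally, $|\phi|$ is bounded away from zero. Introduce the new time $\frac\delta n\int_0^t|\phi|^2$ and the new regressor $\sqrt{n/\delta}\,\phi/|\phi|$. This changes neither $W$ nor any $\Phi_i$. Lemma 1 completes the proof. ∎

**Remark 3.** This regressor satisfies the excitation and boundedness hypotheses of [3] with $\eta=b$ and $\phi_M^2\delta=n\eta$. Its periodic extension has Gramian $bI$ on every window of length $\delta$, so it is persistently exciting. The failure is therefore not caused by weak or uneven excitation.

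### C. Admissible Rates and the Number of Flows

Fix $0<\eta\le b$. Call a set of rates *admissible* in dimension $n$ if every regressor with $\eta I\le W\le bI$ admits an exact reset.

**Corollary 1.**

1. *Fix $m\ge2$ distinct numbers $c_i>0$, and let $\gamma_i=2\pi c_i/(b\ln n)$. For all large $n$, these rates are admissible if $\sum_i\operatorname{arccot}c_i>\pi/2$, and are not admissible if $\sum_i\operatorname{arccot}c_i<\pi/2$.*
2. *Fix $0<\underline\gamma<\overline\gamma$, and let $m_n$ be the least size of an admissible set of rates in $[\underline\gamma,\overline\gamma]$. As $n\to\infty$,*

$$\frac{\underline\gamma b}4\ln n-O(\ln\ln n)\le m_n\le\frac{\underline\gamma b}4\ln n+O(1).$$

*Proof.* Put $S=(\ln n-2C\ln\ln n)/2\pi$. For large $n$, Theorem 2 applies whenever (7) holds and $\Gamma\le\ln^2n$.

For item 1, both $\gamma_ibL_n$ and $\gamma_ibS$ tend to $c_i$. Apply Theorem 1, or Theorem 2 with a fixed $\varepsilon$.

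For item 2, recall that $1/(1+x)\le\operatorname{arccot}x\le1/x$ for $x>0$. If $m>\frac\pi2(1+\underline\gamma bL_n)$, then $m$ distinct rates close enough to $\underline\gamma$ satisfy (1). Conversely, let $\varepsilon=1/\ln n$ and $m\le(\frac\pi2-\varepsilon)\underline\gamma bS$. Then any $m$ rates in $[\underline\gamma,\overline\gamma]$ satisfy (7), and $\Gamma\le\ln^2n$ for large $n$. ∎

The admissibility condition in item 1 is $c_1c_2<1$ for two flows, and $c_1c_2c_3<c_1+c_2+c_3$ for three.

## IV. ROBUSTNESS TO MEASUREMENT NOISE

We now show that a margin in the angle condition controls the effect of noise on the jump.

**Theorem 3.** *Suppose that $\eta I\le W\le bI$ with $\eta>0$, and that $\Xi(\sigma(W))\ge\pi/2+\varepsilon$ with $0<\varepsilon\le\pi/2$. Then there is a linear reset such that, for all $\theta^*$, $\theta_0$ and $w$,*

$$|\theta_i^+-\theta^*|\le\frac8{\varepsilon^{3/2}}\Big(\frac1{\sqrt\eta}+\frac{\sqrt b}2\min_l\gamma_l\Big)\|w\|.\tag{12}$$

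*Proof.* Let $\mathcal T$ be the bounded linear map from $(\theta^*,\theta_0,w)$ to the end states. By Proposition 1, it is injective on the triples with $w=0$. Let $\mathcal W$ be the set of noise components of elements of $\ker\mathcal T$. It is a closed subspace, being the preimage of a finite-dimensional subspace under $w\mapsto\mathcal T(0,0,w)$.

Each point in the range of $\mathcal T$ therefore has a unique preimage $(\hat\theta,\hat\theta_0,\hat w)$ with $\hat w\perp\mathcal W$, and this preimage depends linearly on the point. Let the reset return $\hat\theta$, extended linearly outside the range.

If the true triple is $(\theta^*,\theta_0,w)$, then $w-\hat w$ is the orthogonal projection of $w$ onto $\mathcal W$. Hence $\|w-\hat w\|\le\|w\|$. The difference of the two triples lies in $\ker\mathcal T$, so its $m$ errors share the final value $\hat\theta-\theta^*$. Proposition 1 gives (12). ∎

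**Remark 4.** The gain in (12) does not involve $n$, $m$ or $\phi_M$. No estimator has gain below $1/\sqrt{\lambda_n}$, because the pairs $(\theta^*,w)=(x,-Ax)$ and $(-x,Ax)$ produce the same output. For comparison, $\|w\|\le\sqrt\delta\,|w|_\infty$, while the coefficient of $|w|_\infty$ in the jump estimate [3, (22)] is at least $\delta\phi_M/(2\eta)\ge\frac12\sqrt{n\delta/\eta}$. Theorem 3 concerns measurement noise only. The reset matrices themselves can be large when the rates are close together.

## V. EXAMPLES

### A. Two Flows

The first example of [3] has $\phi(t)=(4,4\mathrm e^{-10t})$ on $[0,1]$, with $\gamma_1=0.05$ and $\gamma_2=0.5$. Here $\phi_M^2\gamma_2\delta=16$, so the sufficient condition of [3] does not apply. However, $\sigma(W)\le\operatorname{tr}W/\pi\le16.8/\pi$, which gives $\gamma_1\gamma_2\sigma(W)^2<0.72$. Theorem 1 thus accounts for the convergence observed there.

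### B. Scalability

Take $n=5000$, the largest dimension simulated in [3], and $W=I$. Then $L_n\approx1.668$. The conditions of [3] require $\gamma_1\gamma_2<1.6\times10^{-11}$, whereas Theorem 1 allows $\gamma_1\gamma_2\le0.35$. Faster adaptation is possible with more flows:

| All rates at most | Number of distinct rates that guarantees (1) |
|---|---|
| 1 | 3 |
| 2 | 6 |
| 10 | 27 |

## VI. CONCLUSION

The angle condition (1) guarantees an exact reset for any number of gradient flows, and a margin in it gives a noise bound free of the dimension. In the two regimes of Corollary 1 the condition is sharp to first order, even for perfectly conditioned regressors and nonlinear resets. We have not computed the constant $C$ of Theorem 2, and the counterexample should be read as an asymptotic result. The exact threshold in a given dimension, and the true size of the $O(\ln\ln n)$ term, remain open.

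## REFERENCES

[1] G. Tao, *Adaptive Control Design and Analysis*. Wiley, 2003.

[2] R. Engel and G. Kreisselmeier, "A continuous-time observer which converges in finite time," *IEEE Trans. Automat. Control*, vol. 47, 2002.

[3] A. Saoud, R. S. Johnson, and R. G. Sanfelice, "Robust hybrid finite time parameter estimation without persistence of excitation," arXiv:2603.02534, 2026.

[4] R. S. Johnson, A. Saoud, and R. G. Sanfelice, "Robust finite-time parameter estimation for nonlinear systems with linear parametric uncertainty," arXiv:2611.38237, 2026.

[5] R. Ortega, A. Bobtsov, and N. Nikolaev, "Parameter identification with finite-convergence time alertness preservation," arXiv:2012.00369, 2020.

[6] Y. Chitour, P. Mason, and D. Prandi, "Worst exponential decay rate for degenerate gradient flows subject to persistent excitation," arXiv:2006.02935, 2020.

[7] I. C. Gohberg and M. G. Krein, *Theory and Applications of Volterra Operators in Hilbert Space*. American Mathematical Society, 1970.

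[8] P. Oswald, "On the convergence rate of SOR: a worst case estimate," *Computing*, vol. 52, 1994.

[9] P. Oswald and W. Zhou, "Convergence analysis for Kaczmarz-type methods in a Hilbert space framework," *Linear Algebra Appl.*, vol. 478, 2015.

[10] R. Yu and J. Diakonikolas, "Tight convergence bounds for the classical Kaczmarz method," arXiv:2609.32034, 2026.

[11] D. N. Clark, "One dimensional perturbations of restricted shifts," *J. Analyse Math.*, vol. 25, 1972.

[12] A. Lenard, "Adiabatic invariance to all orders," *Ann. Physics*, vol. 6, 1959.

## APPENDIX: AUXILIARY RESULTS

The first lemma is a special case of the Gohberg–Krein–Matsaev inequality [7, Ch. III]. We include a proof for completeness.

**Lemma 3.** *The operator $H$ satisfies $\|H\|\le\sigma(W)$.*

*Proof.* After an orthogonal change of coordinates, the components $\phi_k$ are orthogonal in $L^2$, with $\|\phi_k\|^2=\lambda_k$. For $\|u\|=1$ we have $\langle Hu,u\rangle=\sum_k\langle U\phi_k,\phi_k\rangle$, where $U$ is the compact self-adjoint operator with kernel $\frac1{2\mathrm i}\operatorname{sgn}(t-t')\,\bar u(t)u(t')$.

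Suppose that $Ug=\tau g$ with $\tau\ne0$ and $g\ne0$, and put $z(t)=\frac12\int\operatorname{sgn}(t-t')u(t')g(t')\,dt'$. Then

$$g=\frac{\bar uz}{\mathrm i\tau},\qquad\dot z=\frac{|u|^2z}{\mathrm i\tau},\qquad z(\delta)=-z(0).$$

Hence $\mathrm e^{-\mathrm i/\tau}=-1$, and $g$ is determined by $z(0)$. So the nonzero eigenvalues of $U$ are simple and lie in $\{\pm1/((2k-1)\pi):k\ge1\}$. Ky Fan's maximum principle, applied to $\pm U$, and summation by parts give $|\langle Hu,u\rangle|\le\sigma(W)$. ∎

The second lemma provides the blocks used in Theorem 2.

**Lemma 4.** *Let $0<s\le S$ and $\Gamma>0$, and let $R\ge3$ be an integer. There are smooth signals on $[0,1]$, namely a real vector $\psi$ of dimension at most $2R^3\mathrm e^{2\pi(S+1)}$, a complex scalar $u$, and $f=(u+\bar u)/\sqrt2$, with the following properties.*

*(a) $\int\psi\psi^\top=\lambda I$ with $0<\lambda\le S/(S+1)$, the norm $|\psi|$ is constant, $\int\psi u=0$, and $\|f\|=1$.*

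*(b) $\|J_\psi u+\mathrm isu\|\le5/R$.*

*(c) Let $0\le\gamma\le\Gamma$, $0\le a\le1/(50\Gamma R)$ and $\phi=(\psi,\sqrt af)$. The solution $x=(\xi,r)$ of $\dot x=-\gamma\phi\phi^\top x$ from $(0,1)$ satisfies $|\xi(1)|\le2^{-R}$.*

*Proof.* Put $K=R^3$. Let $M$ be the least integer with

$$\Sigma:=\frac1{2\pi}\sum_{j=K}^M\frac1j\ge S+1,$$

so that $M\le K\mathrm e^{2\pi(S+1)}$, and put $\lambda=s/\Sigma$.

Let $\chi$ be the positive multiple of $\sin^{2R}(\pi t)$ with $\|\chi\|=1$. It is a trigonometric polynomial of degree $R$. Its Fourier expansion gives $\|\chi^{(k)}\|\le(2\pi R)^k$ and $\sup|\chi^{(k)}|\le\sqrt{3R}\,(2\pi R)^k$.

For a large integer $N>M$, let $\psi$ have the components

$$\sqrt{2\lambda}\cos2\pi(N-j)t,\qquad\sqrt{2\lambda}\sin2\pi(N-j)t,\qquad K\le j\le M,$$

and let $u=\chi\,\mathrm e^{2\pi\mathrm iNt}$. Since $K>R$, item (a) follows from orthogonality of distinct frequencies.

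*Proof of (b).* Because $\int\psi u=0$,

$$(J_\psi u)(t)=\int_0^t\psi(t)^\top\psi(t')u(t')\,dt'=\lambda\,\mathrm e^{2\pi\mathrm iNt}\sum_l\int_0^t\mathrm e^{-2\pi\mathrm il(t-t')}\chi(t')\,dt'.$$

Here $l$ runs over the distinct integers $j$ and $2N-j$, for $K\le j\le M$. Two integrations by parts show that each integral differs from $\chi(t)/(2\pi\mathrm il)$ by at most $2\|\chi''\|/(2\pi l)^2\le2R^2/l^2$. These errors sum to at most $4R^2/K=4/R$. Moreover, $\lambda\sum_l1/(2\pi l)\to s$ as $N\to\infty$. This gives (b) for large $N$.

*Proof of (c).* Regard the two components of $\xi$ with index $j$ as the real and imaginary parts of a complex number $\xi_j$. Put

$$z_j=\mathrm e^{2\pi\mathrm ijt}\xi_j,\quad\mathbf v=\sqrt\lambda\,(1,\dots,1)^\top,\quad\Omega=\operatorname{diag}(2\pi j),\quad G=\sqrt a\,\chi r,\quad E=\mathbf v^\top z+G.$$

The equations of motion become

$$\dot z=\mathrm i\Omega z-\gamma\mathbf v\,\big(E+\mathrm e^{4\pi\mathrm iNt}\bar E\big),\qquad\dot r=-\gamma\sqrt a\,\chi\operatorname{Re}\big(E+\mathrm e^{-4\pi\mathrm iNt}E\big).$$

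Let $N\to\infty$. By integration by parts and Gronwall's inequality, the solutions converge, uniformly in $(t,\gamma,a)$, to the solution of

$$\dot z=\mathrm i\Omega z-\gamma\mathbf vE,\qquad\dot r=-\gamma\sqrt a\,\chi\operatorname{Re}E,\qquad(z,r)(0)=(0,1).\tag{13}$$

It therefore suffices to prove $|z(1)|\le3^{-R}$ for (13).

Along (13), $|z|^2+r^2$ is nonincreasing, so $|r|\le1$. The function $G$ vanishes to order $2R$ at both ends of $[0,1]$. For $k\le R$, the triple $(z^{(k)},E^{(k)},G^{(k)})$ obeys the same time-invariant linear relations as $(z,E,G)$, and $z^{(k)}(0)=0$. Integrating the derivative of $|z^{(k)}|^2$ gives

$$|z^{(k)}(1)|^2+2\gamma\|E^{(k)}\|^2=2\gamma\operatorname{Re}\langle G^{(k)},E^{(k)}\rangle.$$

Consequently, the case $\gamma=0$ being trivial,

$$\|E^{(k)}\|\le\|G^{(k)}\|,\qquad|z^{(k)}(1)|\le\sqrt{\gamma/2}\,\|G^{(k)}\|.\tag{14}$$

Consider the norm

$$\|q\|_*=\sum_{k=0}^R\frac{\|q^{(k)}\|}{k!\,(2\pi R)^k}.$$

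By the Leibniz rule, multiplication by $\sqrt a\,\chi$ has operator norm at most $\alpha:=\mathrm e\sqrt{3Ra}$ for $\|\cdot\|_*$. The bound on $a$ gives $\gamma\alpha^2\le1/2$. From (13) and (14),

$$\|r\|_*\le1+\|\dot r\|_*\le1+\gamma\alpha\|G\|_*\le1+\gamma\alpha^2\|r\|_*.$$

Hence $\|r\|_*\le2$ and $\|G\|_*\le2\alpha$. Then (14) gives $|z^{(R)}(1)|\le R!\,(2\pi R)^R$.

Since $G$ vanishes to order $2R$ at $t=1$, we also have $z^{(R)}(1)=Z^Rz(1)$, where $Z=\mathrm i\Omega-\gamma\mathbf v\mathbf v^\top$. For every vector $q$, $\operatorname{Im}(q^*Zq)\ge2\pi K|q|^2$, so $|Zq|\ge2\pi K|q|$. Therefore

$$|z(1)|\le\frac{R!\,(2\pi R)^R}{(2\pi K)^R}\le R^{-R}\le3^{-R}.\qquad∎$$
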